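\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Reg}{\mathrm{Reg}}
\begin{document}

\title{Least manipulable Nash equilibrium seeking for strongly monotone swarm confrontation games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a hostile swarm can gain by departing from a Nash equilibrium (NE) seeking strategy. Two swarms play, in discrete rounds, a coalition game with compact convex feasible sets and a strongly monotone Lipschitz pseudogradient. Each swarm knows its own cost, the feasible sets, and the constants of the game, and senses the opposing configuration one round late. No NE seeking strategy can deny an informed opponent its Stackelberg cost, so manipulability is measured by the total gain beyond that cost in $T$ rounds. When the dimension is unrestricted, the least worst-case gain is shown to have the exact order $T^{(2/\pi)\arcsin\rho}$, where $\rho\in(0,1)$ bounds the contraction factor of the opponent's gradient step along the reaction map. The upper bound is attained by a deterministic strategy that converges geometrically against a compliant opponent and otherwise best responds to a fractional-order forecast. The lower bound holds in quadratic games of dimension greater than $T$, for every strategy whose current configuration is visible to the opponent, and hence for every deterministic strategy. If the opposing cost is known up to finitely many task weights that enter linearly, a second strategy keeps the gain bounded for all $T$. An example shows that gradient play can concede a gain linear in $T$.
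\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibrium (NE) seeking allows groups of agents with private objectives to reach a configuration that no group wishes to leave. For coalition games, distributed algorithms are available for constrained actions, nonsmooth costs, and directed networks \cite{ye,zeng,nguyen}. Yuwen \emph{et al.} \cite{source} brought this framework to the confrontation of two unmanned surface vehicle (USV) swarms. They expressed strong monotonicity through linear matrix inequalities (LMIs) in the task weights and steered uncertain vessels to the unique NE. Their strategy, like its predecessors, must be executed by both swarms, which pass true estimates to each other. An enemy is under no obligation to do so. It is therefore necessary to know what a swarm can obtain by deviating, and how far the other swarm can limit this advantage without giving up NE seeking.

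Two kinds of misbehavior have received attention in the control literature. An algorithm resilient to agents that transmit false information was developed in \cite{gadjov}. For extremum seeking dynamics, a deceptive player was shown to be able to move the limit of play in its own favor \cite{tang}. These works analyze particular algorithms and do not identify the best guarantee over all strategies.

The appropriate benchmark comes from the theory of learning in games. An informed player can teach a learning opponent \cite{schipper} and, in nondegenerate finite games, secure its Stackelberg value against any no-regret learner \cite{deng}. It can obtain strictly more against many standard learners, but not against those with vanishing swap regret \cite{deng,mansour}. For bilinear games on polytopes, the excess over $T$ rounds can be held to order $\sqrt T$, with factors that grow with the dimension \cite{profile}. For nonlinear losses on convex sets, the swap regret bounds of \cite{fishelson} have exponents that tend to one as the dimension grows, while the reductions of \cite{dagan,peng} need a horizon exponential in the inverse accuracy. These methods also rely on random actions hidden from the opponent, whereas a swarm of vessels can be observed. Best responding to calibrated forecasts yields the Stackelberg cap as well \cite{haghtalab}. Such forecasts can be made deterministic \cite{kakade,foster}, at the price of fixed point computations and rates that again deteriorate with the dimension. To the best of our knowledge, neither a dimension-free polynomial rate nor the optimal rate is known for strongly monotone games.

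This paper obtains both. The confrontation is studied in discrete rounds, at the level of the configurations chosen by the swarms, and the vessel motion between rounds is not modeled. The contributions are as follows.
\begin{enumerate}
\item A lower bound is proved for every strategy whose current configuration is visible to the opponent. In strongly monotone quadratic games of dimension $d$, the opponent can gain order $\min\{T,d-1\}^{\beta}$ beyond its Stackelberg cost, where $\beta=\frac{2}{\pi}\arcsin\rho$ and $\rho$ is the contraction factor in Assumption \ref{A2} (Theorem \ref{Tlow}).
\item A deterministic NE seeking strategy is constructed that concedes at most order $T^{\beta}$ in every strongly monotone Lipschitz game on compact convex sets, given the constants of the game (Theorem \ref{Tup}). The exponent is therefore exact. Unlike \cite{fishelson,dagan,peng,kakade,foster}, which do not assume monotonicity, the rate is both polynomial and independent of the dimension. Each round requires one linear filter update and one best response.
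\item When the opposing cost is known up to task weights that enter linearly, as in \cite{source}, the total gain is bounded independently of $T$ (Theorem \ref{Tpar}). The strategy plays the NE of an estimated game and uses the convexity of the LMI set of weights.
\end{enumerate}

Several tools are borrowed. Lemma \ref{Lpos} uses the sector condition for nonsymmetric Dirichlet forms \cite{ma}, in the spirit of multiplier theory \cite{zames}. The lower bound adapts the Krylov subspace argument of \cite{nemirovsky} and the conformal mapping estimates surveyed in \cite{driscoll}. Leaving a joint protocol after a detected deviation is a device from \cite{ddk}. The estimator in Theorem \ref{Tpar} combines online inverse optimization \cite{barmann} with forecast hedging \cite{foster}.

Section \ref{S2} collects the analytic tools, and Section \ref{S3} describes the model. Section \ref{S4} shows what no strategy can prevent. Section \ref{S5} designs and analyzes the strategies. Section \ref{S6} works out an example, and Section \ref{S7} gives conclusions.

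\textit{Notations}. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and matrices carry the induced norm. $\mathcal P_K$ is the projection onto a closed convex set $K$, $\ii$ is the imaginary unit, and $\mathbb E$ is expectation. For $\rho\in(0,1)$, write
\begin{equation}\label{exponents}
\sigma=\sqrt{1-\rho^2},\quad \beta=\tfrac{2}{\pi}\arcsin\rho,\quad \alpha=1-\beta,
\end{equation}
so that $\cos(\pi\alpha/2)=\rho$ and $\sin(\pi\alpha/2)=\sigma$.

\section{Preliminaries}\label{S2}

\subsection{Fractional Differences}
Expand $(1-\lambda)^{\alpha}=1-\sum_{k\ge1}a_k\lambda^k$. Then $a_1=\alpha$ and $a_{k+1}=a_k(k-\alpha)/(k+1)$. The coefficients $a_k$ are positive and sum to one. For a vector sequence $v=(v_t)_{t\in\mathbb Z}$ that vanishes for all sufficiently negative $t$, define
\[
(\Delta^{\alpha}v)_t=v_t-\sum_{k\ge1}a_kv_{t-k}.
\]

\begin{lemma}\label{Lfrac}
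Let $v_t=0$ for $t\le0$ and $u=\Delta^\alpha v$. For every $T\ge1$,
\begin{enumerate}[label=(\arabic*)]
\item $\|\sum_{t=1}^Tu_t\|\le 2T^{\beta}\max_{t\le T}\|v_t\|$;
\item $\sum_{t=1}^T\|v_t-v_{t-1}\|^2\le4\sum_{t=1}^T\|u_t\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
One has $\sum_{t=1}^Tu_t=\sum_{k=0}^{T-1}b_kv_{T-k}$, where $b_k=1-a_1-\dots-a_k\ge0$ are the coefficients of $(1-\lambda)^{\alpha-1}$. Their partial sum is the coefficient of $\lambda^{T-1}$ in $(1-\lambda)^{\alpha-2}$. Since $\sum_{j<T}1/j\le\log(2T)$,
\[
\sum_{k=0}^{T-1}b_k=\prod_{j=1}^{T-1}\Big(1+\frac{\beta}{j}\Big)\le(2T)^\beta\le2T^\beta .
\]
This proves the first statement. Since $1-\lambda=(1-\lambda)^{\beta}(1-\lambda)^{\alpha}$, the sequence $v_t-v_{t-1}$ is the causal convolution of $u$ with the coefficients of $(1-\lambda)^\beta$. Their absolute values sum to $2$, so Young's convolution inequality gives the second statement.
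\end{proof}

\begin{lemma}\label{Lpos}
Let $v$ and $r$ be finitely supported sequences with $\|r_t-r_s\|\le\rho\|v_t-v_s\|$ for all $s,t\in\mathbb Z$. Then
\[
\sum_{t\in\mathbb Z}\ip{v_t-r_t}{(\Delta^\alpha v)_t}\ge0 .
\]
\end{lemma}

\begin{proof}
Let $Q(v)=\sum_t\ip{v_t}{(\Delta^\alpha v)_t}$. Because $\sum_ka_k=1$,
\[
Q(v)=\frac12\sum_{k\ge1}a_k\sum_{t\in\mathbb Z}\|v_t-v_{t-k}\|^2 ,
\]
and hence $Q(r)\le\rho^2Q(v)$. The Fourier symbol of $\Delta^\alpha$ is $m(\omega)=(1-e^{-\ii\omega})^\alpha$, so Parseval's identity gives $Q(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}m\,\|\hat v\|^2d\omega$. Since $\operatorname{Re}(1-e^{-\ii\omega})\ge0$, one has $|\arg m|\le\pi\alpha/2$, that is, $\rho|m|\le\operatorname{Re}m$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_t\ip{r_t}{(\Delta^\alpha v)_t}&\le\frac1{2\pi}\int_{-\pi}^{\pi}|m|\,\|\hat r\|\,\|\hat v\|\,d\omega\\
&\le\rho^{-1}\sqrt{Q(r)Q(v)}\le Q(v).\qedhere
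\end{align*}
\end{proof}

\subsection{Polynomials on Two Discs}
Let $\mathcal H_n$ be the space of real polynomials in $\lambda$ of degree at most $n$.

\begin{lemma}\label{Lpoly}
Let $n\ge1$ and $\varepsilon=\sigma^2(4n)^{-\alpha}$. There are an inner product on $\mathcal H_n$ with $\|1\|=1$ and a skew-adjoint operator $W$ on $\mathcal H_n$ with $\|W\|\le1$ such that every $P\in\mathcal H_{n-1}$ satisfies
\begin{subequations}
\begin{gather}
\|P\|\ge\tfrac12|P(0)|,\qquad \|\lambda P\|\le2\|P\|,\label{polya}\\
2\ip{(\sigma I+\rho W)P}{\lambda P}-\|\lambda P\|^2=\varepsilon\|P\|^2.\label{polyb}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Consider the two closed discs with centers $\sigma\pm\ii\rho$ and radius $\sqrt{1-\varepsilon}$. Let $\mathcal O$ be the complement of their union in the Riemann sphere. It contains $0$ and $\infty$. With $s=\sqrt{\sigma^2-\varepsilon}>0$, the two circles meet at the real points $\lambda_\pm=\sigma\pm s$, and $\lambda_-\lambda_+=\varepsilon$. At $\lambda_-$, the domain $\mathcal O$ has a corner of half-angle
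\[
\theta=\arctan(s/\rho)\le\arctan(\sigma/\rho)=\pi\alpha/2 .
\]
Thus $\psi(\lambda)=(\lambda-\lambda_-)/(\lambda-\lambda_+)$ maps $\mathcal O$ onto the sector $|\arg\psi|<\theta$, with $\psi(\infty)=1$. Put $\chi=\psi^{\pi/(2\theta)}$ and $B=(1-\chi)/(1+\chi)$. Then $B$ maps $\mathcal O$ conformally onto the unit disc, extends to a homeomorphism of the closures, and vanishes at $\infty$. Moreover,
\[
0<\psi(0)=\varepsilon/\lambda_+^2\le(4n)^{-\alpha},
\]
so $0<\chi(0)\le1/(4n)$ and $B(0)^n\ge(1-\frac1{2n})^n\ge\frac12$.

Let $\nu$ be the image under $B^{-1}$ of the Poisson measure of the unit circle at the point $B(0)$. It is a probability measure on $\partial\mathcal O$ without atoms, and $f(0)=\int f\,d\nu$ whenever $f$ is holomorphic in $\mathcal O$ and continuous on its closure. Define
\[
\ip{P}{\tilde P}=\operatorname{Re}\int\overline{P}\,\tilde P\,d\nu ,
\]
which is positive definite on $\mathcal H_n$ because $\nu$ has no atoms. For $P\in\mathcal H_n$, the function $PB^n$ is holomorphic in $\mathcal O$, including at $\infty$, and $|B|=1$ on $\partial\mathcal O$. Hence $|P(0)|B(0)^n\le\int|P|\,d\nu\le\|P\|$. Also $|\lambda|\le2$ on $\partial\mathcal O$. This proves \eqref{polya}.

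Let $j(\lambda)=\ii\operatorname{sgn}(\operatorname{Im}\lambda)$ and define $W$ by
\[
\ip{WP}{\tilde P}=\operatorname{Re}\int\overline{jP}\,\tilde P\,d\nu,\qquad P,\tilde P\in\mathcal H_n .
\]
Then $\ip{WP}{P}=0$ and $\|W\|\le1$. The upper and lower halves of $\partial\mathcal O$ lie on the upper and lower circles, respectively. Therefore $\Phi=\sigma+\rho j$ satisfies $|\Phi|=1$ and $|\lambda-\Phi|^2=1-\varepsilon$ almost everywhere, which gives $2\operatorname{Re}(\overline\Phi\lambda)-|\lambda|^2=\varepsilon$. Integration against $|P|^2d\nu$ yields \eqref{polyb}.
\end{proof}

\section{Swarm Confrontation Model}\label{S3}

\subsection{Coalition Game Formulation}
The red swarm chooses a joint configuration $x\in X$ and the blue swarm chooses $y\in Y$. Their coalition costs $J_1(x,y)$ and $J_2(x,y)$ are continuous, and each is continuously differentiable in the swarm's own configuration. Write $z=(x,y)$, $Z=X\times Y$, and $F=(\nabla_xJ_1,\nabla_yJ_2)$.

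\begin{assumption}\label{A1}
The sets $X$ and $Y$ are nonempty, compact, and convex, and $Z$ has diameter at most $D$. There are $L\ge\mu>0$ such that $F$ is $L$-Lipschitz on $Z$ and
\[
\ip{F(z)-F(z')}{z-z'}\ge\mu\|z-z'\|^2,\qquad z,z'\in Z .
\]
\end{assumption}

The model of \cite{source} satisfies Assumption \ref{A1} under the LMIs given there, once the headings are confined to a compact interval. The sets $X$ and $Y$ then encode the geographic and supply line constraints. Here the costs need not be quadratic.

Let $\kappa=L/\mu$, $q=\sqrt{1-\kappa^{-2}}$, and $G=\max_Z\|\nabla_yJ_2\|$. Each cost is $\mu$-strongly convex in the swarm's own configuration. The map $z\mapsto\mathcal P_Z(z-\mu L^{-2}F(z))$ is a contraction with factor $q$. Its fixed point is the unique NE $z^\star=(x^\star,y^\star)$, which satisfies $\ip{F(z^\star)}{z-z^\star}\ge0$ on $Z$; see the proof of \cite[Theorem 1]{source}.

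For $p\in Y$, define the \emph{reaction map} and the \emph{reaction field} by
\[
R(p)=\arg\min_{x\in X}J_1(x,p),\qquad \varphi(p)=\nabla_yJ_2(R(p),p).
\]
The \emph{Stackelberg cost} of the blue swarm is
\[
S=\min_{p\in Y}J_2(R(p),p)\le J_2(z^\star).
\]

\begin{assumption}\label{A2}
A number $\rho\in(0,1)$ is given such that, for some $\gamma>0$, the map $p\mapsto p-\gamma\varphi(p)$ is $\rho$-Lipschitz on $Y$.
\end{assumption}

Assumption \ref{A2} only names a parameter. By Lemma \ref{Lreact} below, it follows from Assumption \ref{A1} for every $\rho\in(0,1)$ with $\rho\ge q$.

\subsection{Repeated Engagement}
The data $X$, $Y$, $\mu$, $L$, $D$, and $\rho$ are public, and the costs are private. In round $t=1,2,\dots$, the swarms first exchange messages. The red swarm then chooses $x_t\in X$ by a \emph{rule}, which may use $J_1$, the public data, the messages received, the sensed configurations $y_1,\dots,y_{t-1}$, and private randomness. A compliant blue swarm chooses $y_t\in Y$ by a rule of the same kind. Write $z_t=(x_t,y_t)$.

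\begin{definition}
A pair of rules is an \emph{NE seeking strategy} if $z_t\to z^\star$ almost surely in every game that satisfies Assumptions \ref{A1} and \ref{A2}.
\end{definition}

A \emph{hostile} blue swarm knows both costs and the red rule, sends arbitrary messages, and chooses $y_t\in Y$ after seeing $x_t$. If the red rule is deterministic, seeing $x_t$ gives no additional information. The \emph{gain} of the blue swarm and the \emph{dynamic regret} of the red swarm are
\begin{align*}
\mathcal M_T&=\sum_{t=1}^T\big(S-J_2(x_t,y_t)\big),\\
\Reg_T&=\sum_{t=1}^T\Big(J_1(x_t,y_t)-\min_{x\in X}J_1(x,y_t)\Big)\ge0 .
\end{align*}

\section{Manipulability Analysis}\label{S4}
This section first records the properties of the reaction field. It then justifies the benchmark $S$ and bounds the gain from below.

\begin{lemma}\label{Lreact}
Under Assumption \ref{A1}, the maps $R$, $\varphi$, and $p\mapsto p-\mu L^{-2}\varphi(p)$ are Lipschitz with constants $\kappa$, $\kappa L$, and $q$, respectively.
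\end{lemma}

\begin{proof}
For $p,p'\in Y$, let $\delta p=p-p'$, $\delta z=(R(p)-R(p'),\delta p)$, and $\delta\varphi=\varphi(p)-\varphi(p')$. The reaction satisfies
\begin{equation}\label{opt}
\ip{\nabla_xJ_1(R(p),p)}{x-R(p)}\ge0,\qquad x\in X .
\end{equation}
Applying \eqref{opt} at $p$ and at $p'$ shows that the red term in the monotonicity inequality is nonpositive. Hence
\[
\ip{\delta\varphi}{\delta p}\ge\mu\|\delta z\|^2,\qquad\|\delta\varphi\|\le L\|\delta z\| .
\]
It follows that $\|\delta z\|\le\kappa\|\delta p\|$, which gives the first two constants. Finally,
\[
\|\delta p-\mu L^{-2}\delta\varphi\|^2\le\|\delta p\|^2-\kappa^{-2}\|\delta z\|^2\le q^2\|\delta p\|^2 .\qedhere
\]
\end{proof}

The next statement is the familiar imitation argument \cite{schipper,deng} in the present setting.

\begin{proposition}\label{Pfloor}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the red swarm follow its part of an NE seeking strategy. A hostile swarm can achieve $J_2(z_t)\to S$ almost surely. If the red rule ignores the sensed configurations, it can achieve $J_2(z_t)\to\min_{p,y\in Y}J_2(R(p),y)$.
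\end{proposition}

\begin{proof}
Fix $p\in Y$ and replace $J_2$ by $J_2(x,y)-\ip{\varphi(p)}{y}$. The new game has the same public data, and its NE is $(R(p),p)$. If the blue swarm follows the compliant rule for this cost, then $z_t\to(R(p),p)$. Choosing $p$ to attain $S$ proves the first claim. For the second, the blue swarm sends the same messages but occupies any configuration $y$ it likes.
\end{proof}

Thus no benchmark larger than $S$ can be enforced. The second claim concerns designs that learn about the opponent only through messages, such as that of \cite{source}. The next theorem shows that an unbounded gain remains even with sensing.

\begin{theorem}\label{Tlow}
Let $\rho\in(0,1)$, $d\ge2$, $T\ge1$, and $b=3/\sigma$. Let $X=Y$ be the closed unit ball of $\mathbb R^d$, and let $J_1=\frac b2\|x-y\|^2$. For every red rule, possibly randomized and dependent on $T$, there are a quadratic cost $J_2$ and a hostile blue swarm such that
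\[
\mathbb E\,\mathcal M_T\ge\frac{\sigma^5}{1536}\min\{T,d-1\}^{\beta}.
\]
The game satisfies Assumptions \ref{A1} and \ref{A2} with
\begin{equation}\label{hardconst}
\mu=\sigma/6,\quad L=7/\sigma,\quad D=3,\quad G\le8/\sigma,
\end{equation}
and its Stackelberg cost equals $J_2(z^\star)$.
\end{theorem}

\begin{proof}
The argument has three steps.

\textit{Step 1}: Let $A-\sigma I$ be skew-symmetric with norm at most $\rho$, so that $\|A\|\le1$. For $\|c\|\le\sigma/4$, consider
\begin{equation}\label{hard}
J_2(x,y)=\tfrac b2\|y-x\|^2+\ip{A(x-c)}{y-x}.
\end{equation}
Then $F=(b(x-y),\,b(y-x)+A(x-c))$, which gives the stated $L$ and $G$. For an increment $\delta z=(\delta x,\delta y)$, put $u=\delta y-\delta x$. Young's inequality yields
\begin{align*}
\ip{\delta F}{\delta z}&=b\|u\|^2+\sigma\|\delta x\|^2+\ip{A\delta x}{u}\\
&\ge\tfrac\sigma2\big(\|\delta x\|^2+\|u\|^2\big)\ge\tfrac\sigma6\|\delta z\|^2 .
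\end{align*}
Moreover, $R(p)=p$ and $\varphi(p)=A(p-c)$. Hence $z^\star=(c,c)$ and $S=J_2(z^\star)=0$. The matrix $I-\sigma A$ is $\rho^2I$ plus a skew-symmetric matrix of norm at most $\sigma\rho$. Its norm is therefore at most $\rho$, which verifies Assumption \ref{A2}.

\textit{Step 2}: Let $n=\min\{T,d-1\}$ and apply Lemma \ref{Lpoly}. Orthonormalize $\lambda,\lambda^2,\dots,\lambda^n,1$ in this order, and use the resulting basis to identify $\mathcal H_n$ with the first $n+1$ coordinates of $\mathbb R^d$. For $0\le k\le n$, the projection $\Pi_k$ onto the first $k$ coordinates then has range $\operatorname{span}\{\lambda,\dots,\lambda^k\}$. Extend $W$ by zero, put $A_0=\sigma I+\rho W$, and let $c_0$ be the constant polynomial $\sigma/4$.

Let $U=\operatorname{diag}\{s_1,\dots,s_d\}$, where the $s_k$ are independent uniform signs, independent of the red randomness. Take $A=UA_0U$ and $c=Uc_0$ in \eqref{hard}. Neither $J_1$ nor the public data depend on $U$. The blue swarm sends no messages. For $t\le n$, it forms
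\[
P_t=\Pi_{t-1}Ux_t-c_0\in\mathcal H_{t-1},
\]
which satisfies $P_t(0)=-\sigma/4$, and plays
\[
y_t=\begin{cases}
x_t-b^{-1}U(\lambda P_t),&\|x_t\|\le\frac12,\\[2pt]
\big(1-\frac{\sigma}{2b}\big)x_t,&\|x_t\|>\frac12 .
\end{cases}
\]
In the first case $\|P_t\|\le\frac34$, so $\|y_t-x_t\|\le\frac12$ by \eqref{polya}. Thus $y_t\in Y$ in both cases. For $t>n$, it plays $y_t=x_t$, which has cost zero.

Let $\mathcal F_t$ be generated by the red randomness and $s_1,\dots,s_t$. If $x_t$ is $\mathcal F_{t-1}$-measurable, then so is $P_t$. Since $\lambda P_t$ lies in the range of $\Pi_t$, the vector $y_t$ is then $\mathcal F_t$-measurable. By induction, $x_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable for all $t\le n$.

\textit{Step 3}: Let $t\le n$. If $\|x_t\|\le\frac12$, then \eqref{polyb} gives
\[
-J_2(z_t)=\frac{\varepsilon}{2b}\|P_t\|^2+\frac1b\ip{A_0(I-\Pi_{t-1})Ux_t}{\lambda P_t}.
\]
The last term is linear in $s_t,\dots,s_d$ with $\mathcal F_{t-1}$-measurable coefficients, so its conditional mean is zero. By \eqref{polya}, $\|P_t\|\ge\sigma/8$. Hence the conditional mean of $-J_2(z_t)$ is at least $\varepsilon\sigma^2/(128b)$.

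If $\|x_t\|>\frac12$, then $\ip{A(x_t-c)}{x_t}\ge\frac\sigma2\|x_t\|^2$, and so
\[
-J_2(z_t)\ge\frac{\sigma^2}{8b}\|x_t\|^2\ge\frac{\varepsilon\sigma^2}{128b}.
\]
Summation over $t\le n$ gives
\[
\mathbb E\,\mathcal M_T\ge\frac{n\varepsilon\sigma^2}{128b}=\frac{\sigma^5n(4n)^{-\alpha}}{384}\ge\frac{\sigma^5}{1536}n^\beta .
\]
This expectation includes the signs, so the bound holds for at least one fixed $U$.
\end{proof}

\begin{remark}
In these games, commitment to a fixed configuration is worth nothing to the blue swarm. The entire gain over equilibrium play comes from maneuvering. The theorem does not cover random configurations that are concealed from the opponent.
\end{remark}

\section{Least Manipulable Seeking Strategy}\label{S5}
This section constructs a strategy whose gain matches Theorem \ref{Tlow}, and a variant for costs with known structure.

\subsection{Strategy Design}
In every round, the red swarm forms a forecast $p_t\in Y$ and plays
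\begin{equation}\label{play}
x_t=R(p_t).
\end{equation}
The forecast error is $e_t=y_t-p_t$. Forecasts are produced in two phases.

In the \emph{trusting phase}, the swarms announce plans $\xi_t\in X$ and $\zeta_t\in Y$. The plans start at arbitrary feasible points and are meant to follow
\begin{subequations}\label{plans}
\begin{align}
\xi_{t+1}&=\mathcal P_X\big(\xi_t-\mu L^{-2}\nabla_xJ_1(\xi_t,\zeta_t)\big),\\
\zeta_{t+1}&=\mathcal P_Y\big(\zeta_t-\mu L^{-2}\nabla_yJ_2(\xi_t,\zeta_t)\big).
\end{align}
\end{subequations}
The red swarm sets $p_t=\zeta_t$ as long as $\zeta_1,\dots,\zeta_t$ have been received, belong to $Y$, and satisfy
\begin{equation}\label{test}
\sum_{s<t}\|y_s-\zeta_s\|\le4\kappa^3D .
\end{equation}

At the first failure, the red swarm enters the \emph{guarded phase} and ignores all further messages. Number the rounds of this phase from one. Choose any $p_1\in Y$, put $p_t=p_1$ for $t\le0$, and update
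\begin{equation}\label{filter}
p_{t+1}=\sum_{k\ge1}a_kp_{t+1-k}+h(y_t-p_t),
\end{equation}
where $h=\min\{\alpha,1/(8\kappa^2)\}$. Since $h\le a_1$, the right side is a convex combination of points of $Y$, and so $p_{t+1}\in Y$. The compliant blue rule is the mirror image of the red rule.

\begin{remark}
The filter \eqref{filter} acts on each coordinate separately, so a vessel can forecast the opponents that it senses. Evaluating \eqref{play} is a cooperative strongly convex problem among the red vessels alone. Every $x_t$ satisfies the local and coupling constraints encoded in $X$.
\end{remark}

\subsection{Convergence and Gain Analysis}
All guarantees against a hostile swarm follow from a bound on
\[
\mathcal C_T=\sum_{t=1}^T\Big(-\ip{\varphi(p_t)}{e_t}-\frac\mu4\|e_t\|^2\Big).
\]

\begin{lemma}\label{Lred}
Let Assumption \ref{A1} and \eqref{play} hold. For all sequences $p_t,y_t\in Y$,
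\begin{equation}\label{master}
\mathcal M_T+\frac{\Reg_T}{2\kappa^2}\le\mathcal C_T .
\end{equation}
If $y_t$ minimizes $J_2(x_t,\cdot)$ over $Y$ in every round, then also
\begin{equation}\label{myopic}
\sum_{t=1}^T\|z_t-z^\star\|^2\le\frac{4\kappa^2}{3\mu}\,\mathcal C_T .
\end{equation}
\end{lemma}

\begin{proof}
Strong convexity of $J_2(x_t,\cdot)$ and $J_2(x_t,p_t)\ge S$ give
\[
S-J_2(z_t)\le-\ip{\varphi(p_t)}{e_t}-\tfrac\mu2\|e_t\|^2 .
\]
For $x\in X$, strong convexity of $J_1(\cdot,y_t)$, \eqref{opt}, and the Lipschitz bound give
\begin{align*}
J_1(z_t)-J_1(x,y_t)&\le L\|e_t\|\,\|x-x_t\|-\tfrac\mu2\|x-x_t\|^2\\
&\le\tfrac{L^2}{2\mu}\|e_t\|^2 .
\end{align*}
Dividing this by $2\kappa^2$, adding the previous inequality, and summing proves \eqref{master}.

Now let $y_t$ be a best response to $x_t$. Then $\ip{\nabla_yJ_2(z_t)}{e_t}\le0$, so $\ip{\varphi(p_t)}{e_t}\le-\mu\|e_t\|^2$ and $\mathcal C_T\ge\frac{3\mu}4\sum_t\|e_t\|^2$. The optimality conditions for $z^\star$, $y_t$, and $x_t$ yield
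\begin{align*}
\mu\|z_t-z^\star\|^2&\le\ip{F(z_t)}{z_t-z^\star}\\
&\le\ip{\nabla_xJ_1(x_t,y_t)-\nabla_xJ_1(x_t,p_t)}{x_t-x^\star}.
\end{align*}
Hence $\|z_t-z^\star\|\le\kappa\|e_t\|$, and \eqref{myopic} follows.
\end{proof}

\begin{theorem}\label{Tup}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and let the red swarm follow \eqref{play}--\eqref{filter}.
\begin{enumerate}[label=(\arabic*)]
\item If the blue swarm complies, both swarms remain in the trusting phase and $\|z_t-z^\star\|\le\kappa Dq^{t-1}$.
\item For every behavior of the blue swarm and every $T\ge1$,
\begin{equation}\label{upper}
\mathcal M_T+\frac{\Reg_T}{2\kappa^2}\le\mathcal C_T\le GD\Big(5\kappa^3+\frac2hT^{\beta}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The two phases are treated in turn.

\textit{Step 1}: While both swarms comply and trust, the contraction \eqref{plans} gives $\|(\xi_t,\zeta_t)-z^\star\|\le Dq^{t-1}$. The reaction maps of both swarms are $\kappa$-Lipschitz, by Lemma \ref{Lreact} and its mirror image. Hence $\|z_t-z^\star\|\le\kappa Dq^{t-1}$, and both $\|y_t-\zeta_t\|$ and $\|x_t-\xi_t\|$ are at most $2\kappa Dq^{t-1}$. Since $1/(1-q)\le2\kappa^2$, neither \eqref{test} nor its mirror image ever fails. This proves the first statement.

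For an arbitrary blue swarm, apply \eqref{test} in the last trusting round up to $T$. The errors of all trusting rounds then satisfy $\sum\|e_t\|\le4\kappa^3D+D$. These rounds contribute at most $5\kappa^3GD$ to $\mathcal C_T$.

\textit{Step 2}: Suppose there are $N\ge1$ guarded rounds up to $T$, numbered $1,\dots,N$. Define $v_t=p_{t+1}-p_1$ for $1\le t\le N$ and $v_t=0$ for all other $t\in\mathbb Z$. Then \eqref{filter} reads
\begin{equation}\label{frac}
(\Delta^\alpha v)_t=he_t,\qquad1\le t\le N .
\end{equation}
Let $w_t=\varphi(p_1+v_t)-\varphi(p_1)$, which vanishes outside $1\le t\le N$. By Assumption \ref{A2}, the sequence $r=v-\gamma w$ satisfies the hypothesis of Lemma \ref{Lpos}. Together with \eqref{frac}, this gives
\begin{equation}\label{e1}
\sum_{t=1}^N\ip{\varphi(p_{t+1})-\varphi(p_1)}{e_t}\ge0 .
\end{equation}
Since $\|v_t\|\le D$, Lemma \ref{Lfrac}(1) yields
\begin{equation}\label{e2}
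\sum_{t=1}^N\ip{\varphi(p_1)}{e_t}\ge-\frac{2GD}{h}N^\beta .
\end{equation}
Next, $p_{t+1}-p_t=v_t-v_{t-1}$ for $1\le t\le N$, and $\varphi$ is $\kappa L$-Lipschitz. Lemma \ref{Lfrac}(2) and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{e3}
\sum_{t=1}^N\ip{\varphi(p_t)-\varphi(p_{t+1})}{e_t}\ge-2h\kappa L\sum_{t=1}^N\|e_t\|^2 .
\end{equation}
The choice of $h$ ensures $2h\kappa L\le\mu/4$. Adding \eqref{e1}--\eqref{e3} shows that the guarded rounds contribute at most $2GDT^\beta/h$ to $\mathcal C_T$. Step 1 and Lemma \ref{Lred} now give \eqref{upper}.
\end{proof}

\begin{corollary}\label{Cor}
Fix $\rho\in(0,1)$ and constants $0<\mu\le\sigma/6$, $L\ge7/\sigma$, $D\ge3$, and $\bar G\ge8/\sigma$. Consider the games, of any dimension, that satisfy Assumptions \ref{A1} and \ref{A2} with $G\le\bar G$. The least worst-case expected gain that an NE seeking strategy concedes to a hostile swarm in $T$ rounds lies between two positive multiples of
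\[
T^{\frac2\pi\arcsin\rho}.
\]
The multiples depend only on $\rho$, $\mu$, $L$, $D$, and $\bar G$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{Tup} with Theorem \ref{Tlow} for $d=T+1$.
\end{proof}

\begin{remark}
Inequality \eqref{upper} also protects the red swarm. Up to $O(T^\beta)$, each unit of regret inflicted on it costs the blue swarm $1/(2\kappa^2)$ above its Stackelberg cost. By \eqref{myopic}, the guarded phase still seeks the NE: against a silent opponent that best responds in each round, the time average of $\|z_t-z^\star\|^2$ is $O(T^{-\alpha})$.
\end{remark}

\begin{remark}\label{Rkappa}
The exponent is exact as a function of $\rho$. If only $\kappa>42$ is prescribed, the choice $\rho=q$ and the constants \eqref{hardconst} place the optimal exponent between $1-\sqrt{42/\kappa}$ and $1-2/(\pi\kappa)$. Its exact dependence on $\kappa$ is not determined here.
\end{remark}

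\subsection{Costs with Unknown Task Weights}
The filter \eqref{filter} uses no model of $J_2$. If the tasks of the opponent are known and only their weights are not, the gain can be kept bounded.

\begin{assumption}\label{A3}
The red swarm knows a closed convex set $\Theta$ in a Euclidean space and costs $J_2^\vartheta$, $\vartheta\in\Theta$, with
\[
\nabla_yJ_2^\vartheta(z)=\upsilon(z)+\Upsilon(z)\vartheta,\qquad\|\Upsilon(z)\|\le\bar\Upsilon
\]
on $Z$, where $\bar\Upsilon>0$. Each pair $(J_1,J_2^\vartheta)$ satisfies Assumption \ref{A1}, and $J_2=J_2^{\vartheta^\star}$ for an unknown $\vartheta^\star\in\Theta$.
\end{assumption}

In the model of \cite{source} with known formation sizes and assignments, $\vartheta$ consists of the blue task weights and the constant term of the blue gradient. The Jacobian of $F$ is affine in $\vartheta$. The requirements of Assumption \ref{A1} are therefore LMIs, which define a closed convex set $\Theta$.

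In the guarded phase, replace \eqref{filter} by the following rule. Starting from any $\vartheta_1\in\Theta$, let $(x_t,p_t)$ be the NE of the estimated game $(J_1,J_2^{\vartheta_t})$, and update
\begin{equation}\label{est}
\vartheta_{t+1}=\mathcal P_\Theta\big(\vartheta_t-g\,\Upsilon_t^{\top}e_t\big),
\end{equation}
where $\Upsilon_t=\Upsilon(x_t,p_t)$ and $g=\mu/(2\bar\Upsilon^2)$. The estimated game is strongly monotone, and the red swarm solves it without the opponent.

\begin{theorem}\label{Tpar}
Suppose Assumptions \ref{A1} and \ref{A3} hold, and let the guarded phase use \eqref{est}. Then Theorem \ref{Tup}(1) remains valid. For every behavior of the blue swarm and every $T\ge1$,
\[
\mathcal M_T+\frac{\Reg_T}{2\kappa^2}\le\mathcal C_T\le5\kappa^3GD+\frac{\bar\Upsilon^2}{\mu}\|\vartheta_1-\vartheta^\star\|^2 .
\]
The first term on the right is absent if there is no trusting round.
\end{theorem}

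\begin{proof}
The trusting phase is unchanged, so Step 1 of the previous proof applies. In a guarded round, the equilibrium conditions of the estimated game give $x_t=R(p_t)$ and $\ip{\nabla_yJ_2^{\vartheta_t}(x_t,p_t)}{e_t}\ge0$. Consequently,
\[
-\ip{\varphi(p_t)}{e_t}\le\ip{\Upsilon_t(\vartheta_t-\vartheta^\star)}{e_t}.
\]
Let $V_t=\|\vartheta_t-\vartheta^\star\|^2/(2g)$. Nonexpansiveness of $\mathcal P_\Theta$ yields
\[
V_{t+1}\le V_t-\ip{\Upsilon_t(\vartheta_t-\vartheta^\star)}{e_t}+\tfrac\mu4\|e_t\|^2 .
\]
Each guarded round thus contributes at most $V_t-V_{t+1}$ to $\mathcal C_T$. These terms sum to at most $V_1$, and Lemma \ref{Lred} completes the proof.
\end{proof}

\begin{remark}
For quadratic costs on unit balls of $\mathbb R^d$, take as $\vartheta$ all coefficients of $\nabla_yJ_2$, with the Frobenius norm. Then $\bar\Upsilon^2=3$, and for fixed $\mu$, $L$, and a fixed bound on $G$, Theorem \ref{Tpar} limits the gain to $O(d)$ over every horizon. By Theorem \ref{Tlow}, growth at least of order $d^\beta$ is unavoidable for the constants of Corollary \ref{Cor}.
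\end{remark}

\section{Numerical Example}\label{S6}
Consider one red pursuer and one blue vessel in the unit disc, identified with a subset of $\mathbb C$. Take the game of Theorem \ref{Tlow} with $\sigma=0.6$, $\rho=0.8$, $b=5$, $c=0$, and $Ax=(0.6+0.8\ii)x$. The NE is the origin and $S=0$. All values below are obtained in closed form.

Suppose first that the red vessel uses gradient play,
\[
x_{t+1}=x_t+\gamma_t(y_t-x_t),\qquad\gamma_t\in[0,1],
\]
from a point with $0.98\le|x_1|\le1$. This includes best response to the last observation and fictitious play. Let the blue vessel circle according to $y_t=(0.98-0.16\ii)\,x_t/|x_t|$, which lies in the disc. The component of $x_{t+1}$ along $x_t$ is a convex combination of $|x_t|$ and $0.98$. Hence $0.98\le|x_t|\le1$ for all $t$. With $u=0.98-|x_t|\in[-0.02,0]$,
\[
J_2(z_t)=2.5(u^2+0.0256)+|x_t|(0.6u-0.128)<-0.06 .
\]
Thus $\mathcal M_T>0.06\,T$ for every such step size sequence.

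Under the filter \eqref{filter} with $\alpha\approx0.410$, Theorem \ref{Tup} limits the gain of every maneuver to $O(T^{0.591})$.

Finally, suppose the red vessel knows that $\nabla_yJ_2=5(y-x)+ax+a'$, with unknown complex numbers satisfying $\operatorname{Re}a\ge0.6$, $|a|\le1$, and $|a'|\le1$. The computation in Step 1 of the proof of Theorem \ref{Tlow} shows that Assumption \ref{A3} holds with $\mu=0.1$ and $\bar\Upsilon^2=2$. The squared diameter of $\Theta$ is at most $1.6^2+2^2=6.56$. Against a silent opponent, Theorem \ref{Tpar} then gives $\mathcal M_T<132$ for every $T$ and every initial estimate.

\section{Conclusion}\label{S7}
This paper studied NE seeking when the opposing swarm is free to deviate and can see the current configuration. For strongly monotone games played in rounds, with unrestricted dimension, the least possible gain beyond the Stackelberg cost has order $T^{(2/\pi)\arcsin\rho}$. Best response to a fractional-order forecast attains this order, while geometric convergence is retained against a compliant opponent. When only the task weights are unknown, estimation over their LMI set keeps the gain bounded. Open problems include the exact exponent in terms of $\kappa$, the optimal rate for nonquadratic costs in a fixed dimension, and the costs incurred while uncertain vessels move between rounds.

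\end{document}
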